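# Tight Trade-offs between Exact Backups and Samples in Discounted Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced value iteration combines a few exact products with the transition matrix and many sampled transitions. We determine, up to logarithmic factors, how much of each is needed to solve a turn-based stochastic game with effective horizon $H$. Suppose an algorithm makes $q$ products in $R\le q$ adaptive rounds and draws $m$ samples from each state-action pair. It can reach accuracy $\varepsilon$ if and only if $q+m\gtrsim\min\{H^2/(R+1)^2,\ H^3/\varepsilon^2\}$, for every $\varepsilon\le H/20$. In particular, the matrix-vector complexity of stochastic games is $\tilde\Theta(H^{2/3})$, whereas value iteration uses about $H$ products. The lower bound holds for all randomized algorithms, with arbitrary real queries on either side of the matrix.

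***Keywords:*** reinforcement learning, stochastic games, variance-reduced method, query complexity

## 1 Introduction

We study the computation of the value of a discounted turn-based zero-sum stochastic game. The value is the unique $v^*\in\mathbb R^{\mathcal S}$ such that

$$v^*=Tv^*,\qquad Tv=\operatorname{val}(r+\gamma Pv).\tag{1}$$

The reward vector $r$ and the transition matrix $P$ have one row for each state-action pair. Each state belongs to one of two players, Max or Min, and $\operatorname{val}$ takes the maximum or the minimum over its actions accordingly. Given $(\varepsilon,\delta)$, the goal is an estimate $\hat v$ with

$$\mathbb P\big(\|\hat v-v^*\|_\infty\le\varepsilon\big)\ge1-\delta.\tag{2}$$

Algorithms for large games access $P$ in two ways. A *batch query* is an exact matrix-vector product, as in a Bellman backup. A *sample* is a draw from one row. Write $H=1/(1-\gamma)$. Value iteration makes $\tilde O(H)$ batch queries, and simulation-based methods draw $\tilde O(H^3/\varepsilon^2)$ samples per pair.

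Variance reduction uses both kinds of access. For Markov decision processes (MDPs), Jin et al. (2025) obtain high accuracy with $\tilde O(H/h)$ batch queries and $\tilde O(h^2)$ samples per pair, for any $h\le H$. To our knowledge, no matching lower bound for such a trade-off is known for games. Even the number of batch queries needed without samples has been undetermined. We resolve both questions.

### 1.1 Related Works

- **Value Iteration and Its Optimality:** The iteration of (1) goes back to Shapley (1953). Goyal and Grand-Clément (2023) and Lee and Ryu (2023) prove lower bounds of order $H$ for methods whose iterates stay in the span of earlier Bellman updates. Our upper bound shows that such a restriction is necessary for their conclusion.

- **Sample Complexity:** Azar et al. (2013) identify the rate $H^3/\varepsilon^2$ for MDPs, and Li et al. (2020) extend it to all accuracies. Sidford et al. (2020) and Cui and Yang (2021) obtain this rate for turn-based games. The corresponding lower bounds do not allow batch queries.

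- **Variance-Reduced Methods:** With polylogarithmically many batch queries, Sidford et al. (2018) solve MDPs to high accuracy from $\tilde O(H^3)$ samples per pair. Akian et al. (2019) apply this approach to games. Jin et al. (2024) reach $\tilde O(H^2)$ by combining truncated steps with the recursive estimator of Nguyen et al. (2017). Jin et al. (2025) derive the trade-off above by reusing samples.

- **Techniques:** Our lower bound follows the round-by-round pattern of pointer chasing (Nisan and Wigderson, 1993). Its claims and challenges resemble refereed games (Feige and Kilian, 1997). Planted Gaussian spikes and truncated likelihood ratios appear in the eigenvector lower bounds of Simchowitz et al. (2018). Our conversion of batch queries into samples is a version of the perfect sampler of Jayaram and Woodruff (2018).

### 1.2 Our Contributions

- **A lower bound for every number of rounds and every accuracy:** Theorem 3.1, our main result, shows that $q+m=\tilde\Omega(\min\{H^2/(R+1)^2,H^3/\varepsilon^2\})$. It places no restriction on computation, memory or the query vectors.

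- **Matching upper bounds:** Theorem 3.2 attains this bound. The first term comes from adapting the methods of Jin et al. (2024, 2025) to games. The second is the known sampling rate, for which we include a short proof.

- **The matrix-vector complexity of stochastic games:** Corollary 3.1 shows that $\tilde\Theta(H^{2/3})$ products are necessary and sufficient. The exponent is the same for $\varepsilon=H/20$ as for inverse-polynomial accuracy.

### 1.3 Notation

There are $N\ge|\mathcal S|$ state-action pairs, and $P_a$ is the row of pair $a$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Scalar functions act on vectors entrywise. A tilde hides powers of $\iota=\log(2NH^2/(\varepsilon\delta))$.

A *sample table* is a random map $\sigma$ from pairs to states with $\sigma(a)\sim P_a$ for every $a$. The entries of one table may be dependent.

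## 2 Prox-RVI Algorithm

Fix an integer $2\le h\le H$. For $u\in\mathbb R^{\mathcal S}$, let $\Phi(u)$ be the unique solution $w$ of

$$w=\tfrac1h u+\big(1-\tfrac1h\big)Tw.\tag{3}$$

Equation (3) describes a game with horizon at most $h$. Algorithm 1 iterates $\Phi$, computing each $\Phi(u)$ in $J$ phases. A phase begins with one batch query in Line 5. It then tracks $Pw_t$ with the recursive estimator in Line 9, whose increments are kept small by the truncation in Line 8.

All outer iterations use the same samples. The randomly shifted rounding in Line 11, a device of Saks and Zhou (1999), makes this valid. With high probability, it forces the outer iterates to equal a sequence that does not depend on the samples.

---

**Algorithm 1: Proximal Recursive Value Iteration (Prox-RVI)**

1. **Input:** integers $h,K,J,b$; grid width $\Delta$; independent sample tables $\sigma_{j,t,i}$ for $j\in[J]$, $t\in[3h]$, $i\in[b]$. Set $u_0=0$.
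2. **for** $k=1,\dots,K$ **do**
3. &emsp; $w\leftarrow u_{k-1}$;
4. &emsp; **for** $j=1,\dots,J$ **do**
5. &emsp;&emsp; $\alpha\leftarrow4^{2-j}H$, $\ w_0\leftarrow w$, $\ g_0\leftarrow Pw_0$;
6. &emsp;&emsp; **for** $t=1,\dots,3h$ **do**
7. &emsp;&emsp;&emsp; $y_t\leftarrow\frac1hu_{k-1}+(1-\frac1h)\operatorname{val}(r+\gamma g_{t-1})$;
8. &emsp;&emsp;&emsp; $w_t\leftarrow$ the entrywise projection of $y_t$ onto $[w_{t-1}-\alpha/h,\ w_{t-1}+\alpha/h]$;
9. &emsp;&emsp;&emsp; $g_t(a)\leftarrow g_{t-1}(a)+\frac1b\sum_{i=1}^b(w_t-w_{t-1})(\sigma_{j,t,i}(a))$ for all $a$;
10. &emsp;&emsp; $w\leftarrow w_{3h}$;
11. &emsp; Draw $\theta_k$ uniformly from $[0,1]$. Obtain $u_k$ by rounding each entry of $w$ to the nearest point of $\Delta(\mathbb Z+\theta_k)$;
12. **Return** $\hat v=u_K$.

---

## 3 Theoretical Results

We first fix the access model, then state the bounds and outline their proofs. The full proofs are in the appendices.

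### 3.1 Technical Assumptions

**Assumption 3.1 (Bounded rewards).** The game is finite, $\|r\|_\infty\le1$ and $H\ge2$. Hence $\|v^*\|_\infty\le H$.

**Assumption 3.2 (Access to the game).** The algorithm knows the states, their owners, the actions, $r$ and $\gamma$. A batch query returns $Pv$ or $P^\top x$ exactly, for any chosen real vector. A sample of pair $a$ is an independent draw from $P_a$.

### 3.2 Main Results on Complexity

**Definition 3.1.** An *$(R,q,m)$-algorithm* is a randomized algorithm that makes at most $q$ batch queries in at most $R$ rounds, and draws at most $m$ samples of each pair. The queries of one round are chosen together. Samples may be drawn at any time.

**Theorem 3.1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le H/20$, and suppose that

$$(q+m+1)\log^2H\le c\,\min\Big\{\frac{H^2}{(R+1)^2},\ \frac{H^3}{\varepsilon^2}\Big\}.\tag{4}$$

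Then for every $(R,q,m)$-algorithm there is a game with $N\le H^{19}$ on which $\mathbb P(\|\hat v-v^*\|_\infty\le\varepsilon)<2/3$.

**Theorem 3.2 (Upper bounds).** Let $0<\varepsilon\le H$ and $0<\delta\le1/2$. Guarantee (2) can be achieved in each of the following ways.

(a) For any integer $2\le h\le H$, by Prox-RVI with $R=q=O(H\iota^2/h)$ and $m=O(h^2\iota^2)$.

(b) By solving the empirical game, with $q=0$ and $m=O(H^3\iota/\varepsilon^2)$.

(c) By either method, with its samples replaced by one additional round of $O(m\iota^2)$ batch queries.

All three use only products of the form $Pv$.

**Corollary 3.1 (Matrix-vector complexity).** Let $0<\varepsilon\le H/20$ and $\delta=1/3$. Without samples, $O(H^{2/3}\iota^4)$ batch queries suffice, and $\Omega((H/\log H)^{2/3})$ are necessary as $H\to\infty$.

The theorems identify a threshold at $R\approx\varepsilon/\sqrt H$. Fewer rounds save at most logarithmic factors over sampling alone. Beyond the threshold, the required budget $q+m$ falls as $H^2/R^2$ until it reaches $H^{2/3}$. In particular, for $\varepsilon\le\sqrt H$ and polylogarithmically many batch queries, $\tilde\Theta(H^2)$ samples per pair are optimal.

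### 3.3 Proof Sketch

The hard game has $R+1$ layers above a known input layer. Layer $\ell$ hides a string $z^\ell\in\{\pm1\}^n$. Each bit is encoded by whether some transition row has a small correlation, of order $\beta\approx n^{-1/2}$, with $z^{\ell-1}$.

First, we show that the value of the game reveals every string. Chance draws an assertion about a bit of $z^{\ell-1}$. Max may concede it and lose a point, or claim it. Min may accept the claim and give Max a point, or challenge it by moving to the previous layer. Truthful play turns the correlation into a drift in the score. Each layer uses up only a constant number of points of the value gap, so a drift of order $\kappa/H$ supports $\kappa$ layers.

We store the score in the state. A point can then be worth as much as $\sqrt H/2$ while rewards remain bounded. Taking $\kappa\approx\max\{R+1,\varepsilon/\sqrt H\}$ gives a final gap above $\varepsilon$, with $n\approx H^2/\kappa^2$. See Appendix B.

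Second, we show that a round reveals at most one more string. Suppose $q+m\ll n$. Measurements chosen without knowledge of $z^{\ell-1}$ are then nearly orthogonal to the signal planted in layer $\ell$. The likelihood ratio is an average of exponential martingales, one for each possible planted row, and their variances are random. We stop each martingale before its variance exceeds one. The Schur product theorem then controls their correlations (Lemma C.1).

For the upper bound, $\Phi$ contracts at rate $h/H$, and Azuma's inequality shows that $\tilde O(h^2)$ samples suffice to evaluate it (Lemma C.2). Polylogarithmically many batch queries simulate a sample table (Lemma C.3). Balancing $H/h$ against $h^2$ gives $H^{2/3}$.

## 4 Conclusion

We have characterized the trade-off among rounds, exact backups and samples for discounted turn-based stochastic games, up to logarithmic factors. The result concerns queries rather than running time. It caps the samples of each pair, and does not cover a total sample budget that may be distributed unevenly. The hard game uses both players, so the lower bound makes no claim about MDPs.

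## A Remarks on the Assumptions

**Remark A.1 (Simultaneous moves).** The analysis of Prox-RVI uses only that $\operatorname{val}$ is nonexpansive in $\|\cdot\|_\infty$ and that $\|v^*\|_\infty\le H$. It therefore applies when $\operatorname{val}$ takes the value of a matrix game at each state. Turn-based games are a special case, so Corollary 3.1 also holds for simultaneous-move zero-sum games.

**Remark A.2 (Strategies).** Theorem 3.1 also holds for computing an $\varepsilon$-optimal stationary strategy for Max. In the game of Appendix B, add a Max state with zero reward and two actions, leading to the hubs $(R+1,(1,\pm1),0)$. By Proposition B.1, the wrong action loses at least $\gamma A>2\varepsilon$. The more likely action of an $\varepsilon$-optimal strategy thus reveals $z_1^{R+1}$, which the proof of Theorem 3.1 shows to be unpredictable.

## B The Hard Game

### B.1 Parameters

Assume (4) and $\varepsilon\le H/20$. Set

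$$\kappa=\max\Big\{R+1,\Big\lceil\frac{4\varepsilon}{\sqrt H}\Big\rceil\Big\},\qquad n=\Big\lfloor\Big(\frac{H}{448\kappa}\Big)^2\Big\rfloor,\qquad L=\sqrt{50\log H},\qquad D=\lceil H^{14}\rceil.$$

We have $\kappa\le\max\{R+1,8\varepsilon/\sqrt H\}$. For sufficiently small $c$, condition (4) therefore gives

$$n\ge98L^4(q+m+1).\tag{5}$$

In particular, $\kappa\le H/448$. By decreasing $c$, we may also assume that $H$ exceeds any given absolute constant. Next, set

$$\beta=\frac1{8\sqrt n},\quad M=\max\{\lceil\sqrt H\rceil,16\kappa\},\quad\omega=\frac H{2M},\quad A=4\kappa\omega,\quad\eta=\frac A{M^2}.$$

Since $\beta\ge56\kappa/H$, these satisfy

$$A\le\frac H8,\qquad\eta\le\frac AH,\qquad2\eta M\le\frac\omega2,\qquad\beta\omega\ge\frac{14A}H.\tag{6}$$

Moreover, $A/2=H\kappa/M\ge\min\{2\varepsilon,H/16\}\ge5\varepsilon/4$.

### B.2 States and Values

Fix $z^0,\dots,z^{R+1}\in\{\pm1\}^n$. The set of *literals* is $\mathcal Y=([n]\times\{\pm1\})\cup\{\bot\}$. Put $\chi_\ell(i,s)=sz_i^\ell$ and $\chi_\ell(\bot)=-1$. A literal $x$ is *true in layer $\ell$* if $\chi_\ell(x)=1$, and false otherwise.

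There is a state $(\ell,x,k)$, called a *hub*, for each layer $0\le\ell\le R+1$, literal $x$ and integer score $|k|\le M$. A hub is true or false according to its literal.

- If $\ell=0$, the hub is absorbing with reward $(k\omega+\chi_0(x)A)/H$.
- If $\ell\ge1$ and $|k|=M$, the hub is absorbing with reward $k\omega/H$.
- Every other hub is *active*.

From an active hub, play reaches the next hub in three steps. Each step pays $k\omega/H$, and the intermediate states are private to the starting hub.

1. Max chooses $a\in[D]$. A literal $y$ is drawn from a distribution $p_a$, which depends on the hub, and is recorded in the state.
2. Max either concedes or claims $y$.
3. After a concession, play moves to $(\ell,x,k-1)$. After a claim, Min chooses between $(\ell,x,k+1)$ and $(\ell-1,y,k)$.

All rewards lie in $[-1,1]$. There are at most $H^4$ hubs and at most $H^{19}$ pairs. Define the *drift* of action $a$ by $d_a=\sum_yp_a(y)\chi_{\ell-1}(y)$.

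**Proposition B.1.** Suppose that every true active hub has an action with $d_a\ge\beta$, and that all actions of false active hubs have $d_a\le-\beta$. Then $\chi_\ell(x)\,v^*(\ell,x,0)\ge A/2$ for all $\ell$ and $x$.

*Proof.* Let
$$u_{\ell,x}(k)=v^*(\ell,x,k)-k\omega,\qquad f_\ell(k)=A-2\omega\ell-\eta k^2.$$
We prove $\chi_\ell(x)u_{\ell,x}\ge f_\ell$ by induction on $\ell$. This suffices because $\ell\le\kappa$ gives $f_\ell(0)\ge A/2$. The base case holds because $u_{0,x}=\chi_0(x)A$.

Fix $\ell\ge1$ and $x$, and write $f=f_\ell$. The three rewards contribute $(1-\gamma^3)k\omega$. Hence $u_{\ell,x}$ is the fixed point of the monotone contraction $\Psi$ defined by $\Psi u(\pm M)=0$ and, for $|k|<M$,

$$\Psi u(k)=\gamma^3\max_a\sum_yp_a(y)W_y(u),$$
$$W_y(u)=\max\Big\{u(k-1)-\omega,\ \min\{u_{\ell-1,y}(k),\ u(k+1)+\omega\}\Big\}.$$

It is enough to show $\Psi f\ge f$ when $x$ is true, and $\Psi(-f)\le-f$ when $x$ is false. Both hold at $k=\pm M$, where $f\le0$.

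For $|k|<M$, the inequalities (6) give $|f(k\pm1)-f(k)|\le\omega/2$. Therefore

$$f_{\ell-1}(k)=f(k)+2\omega\ge f(k\pm1)+\omega.\tag{7}$$

They also give $\beta\omega/2-\eta\ge6A/H$. Using $\gamma^3\ge1/2$, $1-\gamma^3\le3/H$ and $f\le A$, we obtain

$$\gamma^3\big(f(k)+\beta\omega/2-\eta\big)\ge f(k).\tag{8}$$

Write $\xi=\chi_{\ell-1}(y)$.

*True $x$.* We have $W_y(f)\ge f(k+\xi)+\xi\omega$. For $\xi=-1$ this follows from the first term of the maximum. For $\xi=1$ it follows from the second term, the induction hypothesis and (7). Under an action with $d_a\ge\beta$, the mean of this lower bound is
$$f(k)+d_a(\omega-2\eta k)-\eta\ge f(k)+\beta\omega/2-\eta.$$
Now (8) gives $\Psi f(k)\ge f(k)$.

*False $x$.* We have $W_y(-f)\le-f(k+\xi)+\xi\omega$. For $\xi=1$ this follows from $|f(k+1)-f(k-1)|\le\omega$. For $\xi=-1$, the induction hypothesis and (7) give $u_{\ell-1,y}(k)\le-f(k-1)-\omega$, which implies it. Under any action, the mean of this upper bound is
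$$-f(k)+d_a(\omega+2\eta k)+\eta\le-\big(f(k)+\beta\omega/2-\eta\big).$$
Now (8) gives $\Psi(-f)(k)\le-f(k)$. ∎

### B.3 Random Transitions

Draw the strings $z^\ell$ independently and uniformly. Put $\hat z^\ell=z^\ell/\sqrt n$ and $\lambda=7L$. Give each active hub an independent matrix $G\in\mathbb R^{D\times n}$ of standard Gaussians.

At a false hub, let $X=G$. At a true hub of layer $\ell$, choose an independent uniform row $a^*$ and *plant* the previous string in it:
$$X=G+\lambda e_{a^*}(\hat z^{\ell-1})^\top.$$
The transitions of the hub are

$$p_a(\bot)=2\beta,\qquad p_a(i,s)=\frac{1-2\beta}{2n}\Big(1+\frac{sX_{ai}}{8L}\Big).\tag{9}$$

**Proposition B.2.** With probability at least $1-H^{-4}$, formula (9) defines probability distributions that satisfy the hypothesis of Proposition B.1.

*Proof.* Each $G_{ai}$ and each $\langle G_a,\hat z^{\ell-1}\rangle$ exceeds $L$ in absolute value with probability at most $2H^{-25}$. There are at most $H^4D(n+1)$ such variables. So all are bounded by $L$ with the stated probability.

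On this event $|X_{ai}|\le8L$, and (9) is a distribution. Its drift is
$$d_a=(1-2\beta)\,\beta\,\langle X_a,\hat z^{\ell-1}\rangle/L-2\beta.$$
An unplanted row has $d_a\le-\beta$. Since $\beta\le1/8$, a planted row has $d_a\ge\frac34\cdot6\beta-2\beta\ge\beta$. ∎

## C Technical Lemmas

**Lemma C.1 (Adaptive detection of a spike).** Let $X$ be a random vector in a Euclidean space, and let $\mathcal F_{-1}\subseteq\dots\subseteq\mathcal F_t$ be a filtration. Let $\Pi_{-1}=0,\Pi_0,\dots,\Pi_t$ be orthogonal projections onto increasing subspaces. Assume:

- for $j\ge0$, $\Pi_j$ is $\mathcal F_{j-1}$-measurable and $\Pi_jX$ is $\mathcal F_j$-measurable;
- for $j\ge-1$, the law of $(I-\Pi_j)X$ given $\mathcal F_j$ is $\mathcal N(0,I-\Pi_j)$.

Let $\mu_1,\dots,\mu_D$ be $\mathcal F_{-1}$-measurable orthogonal vectors of norm $\lambda$, and define
$$Z=\frac1D\sum_{a=1}^D\exp\Big(\langle\Pi_t\mu_a,X\rangle-\tfrac12\|\Pi_t\mu_a\|^2\Big).$$
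Suppose that on an event $\mathcal G$, at most $E$ indices satisfy $\|\Pi_t\mu_a\|>1$. Then
$$\mathbb E\big[\mathbf 1_{\mathcal G}(1-Z)_+\big]\le\lambda\sqrt{5(t+1)/D}+\sqrt{3E/D}.$$

*Proof.* Define the predictable vectors
$$\nu_{a,j}=\mathbf 1\{\|\Pi_j\mu_a\|\le1\}(\Pi_j-\Pi_{j-1})\mu_a,$$
which satisfy $\sum_j\|\nu_{a,j}\|^2\le1$. Put
$$Y_{a,j}=\prod_{i=0}^j\exp\Big(\langle\nu_{a,i},X\rangle-\tfrac12\|\nu_{a,i}\|^2\Big),\qquad\bar Y_j=\frac1D\sum_aY_{a,j},$$
with $Y_{a,-1}=1$. Both $Y_{a,j}$ and $Y_{a,j}^2\exp(-\sum_{i\le j}\|\nu_{a,i}\|^2)$ are martingales of mean one. Hence $\mathbb EY_{a,j}^2\le e$.

Fix $j$, and let $C$ be the Gram matrix of $\nu_{1,j},\dots,\nu_{D,j}$. Its diagonal entries are at most one. Orthogonality of the $\mu_a$ gives $\|C\|\le\lambda^2$.

For positive semidefinite $C'$, the Schur product theorem gives $0\preceq C\circ C'\preceq\|C'\|\,C\circ I\preceq\|C'\|I$. Thus every entrywise power $C^{\circ k}$ with $k\ge1$ has norm at most $\lambda^2$. Expanding the exponential,
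$$\mathbb E\big[(\bar Y_j-\bar Y_{j-1})^2\mid\mathcal F_{j-1}\big]=\frac1{D^2}\sum_{a,a'}Y_{a,j-1}Y_{a',j-1}\big(e^{C_{aa'}}-1\big)\le\frac{(e-1)\lambda^2}{D^2}\sum_aY_{a,j-1}^2.$$
Taking expectations and summing over $j$ yields $\mathbb E(\bar Y_t-1)^2\le5(t+1)\lambda^2/D$.

Let $\mathcal B=\{a:\|\Pi_t\mu_a\|>1\}$. For $a\notin\mathcal B$, the $a$-th exponential in $Z$ equals $Y_{a,t}$. Therefore
$$(1-Z)_+\le|1-\bar Y_t|+\frac1D\sum_{a\in\mathcal B}Y_{a,t}.$$
On $\mathcal G$, the last term is at most $D^{-1}(E\sum_aY_{a,t}^2)^{1/2}$, whose expectation is at most $\sqrt{eE/D}$. ∎

**Lemma C.2 (One phase).** Consider Lines 5–10 of Algorithm 1 with $u=u_{k-1}$. Suppose that $(u,w_0)$ is independent of the tables of this phase, and that $\|w_0-\Phi(u)\|_\infty\le\alpha$. Then $\|w_{3h}-\Phi(u)\|_\infty\le\alpha/4$ with probability at least $1-2Ne^{-b/(1536h)}$.

*Proof.* Reveal the tables one at a time. For each $a$, the errors $g_t(a)-P_aw_t$ are partial sums of $3hb$ martingale differences. By Line 8, each difference is at most $2\alpha/(hb)$ in absolute value. The maximal Azuma–Hoeffding inequality and a union bound give
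$$\max_t\|g_t-Pw_t\|_\infty\le\frac\alpha{8h}$$
with the stated probability.

On this event, put $e_t=\|w_t-\Phi(u)\|_\infty$. By (3),
$$\|y_t-\Phi(u)\|_\infty\le(1-1/h)e_{t-1}+\alpha/(8h).$$
In Line 8, each coordinate either reaches $y_t$ or moves toward it by exactly $\alpha/h$. Hence
$$e_t\le\max\{\|y_t-\Phi(u)\|_\infty,\ e_{t-1}-\alpha/h\}.$$
If $e_{t-1}\le\alpha$, then $e_{t-1}-\alpha/h\le(1-1/h)e_{t-1}$. By induction, $e_t\le(1-1/h)e_{t-1}+\alpha/(8h)\le\alpha$ for all $t$. It follows that $e_{3h}\le(e^{-3}+1/8)\alpha\le\alpha/4$. ∎

**Lemma C.3 (Samples from batch queries).** Let $\tau\ge1$. From $k=\lceil128\tau^2\rceil$ nonadaptive products $Pv$, one can compute a map that equals a sample table with probability at least $1-N(2+4\tau N)e^{-\tau}$.

*Proof.* For each state $s$, take an independent unit-rate Poisson process on $(0,\infty)$. Attach to each point $t$ an independent uniform vector $g_{s,t}\in\{\pm1\}^k$ and an independent uniform label in $[0,1]$. Set $V_s=\sum_tg_{s,t}/t$. This converges almost surely because $\sum_tt^{-2}<\infty$. Query the $k$ columns of $V$.

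For a row $p=P_a$, the answer is $y=\sum_sp_sV_s$. Call $(s,t)$ a *candidate* if $t\le2\tau$. Output the state of the candidate with the largest score $\langle y,g_{s,t}\rangle/k$, breaking ties by the labels.

Consider the rescaled points $t/p_s$ with $p_s>0$. They form a unit-rate Poisson process $\Gamma_1<\Gamma_2<\cdots$. Their states are independent draws from $p$, and are independent of the rescaled points, sign vectors and labels. Moreover, $y=\sum_ig_i/\Gamma_i$ almost surely, since given the points the series converges unconditionally in $L^2$.

Define $\sigma(a)$ as the state of the highest-scoring point among those with $\Gamma_i\le2\Gamma_1$, with the same tie-breaking rule. The index selected does not depend on the states. Hence $\sigma(a)\sim p$ exactly.

It remains to compare $\sigma(a)$ with the output. We have $\Gamma_1\le\tau$ except with probability $e^{-\tau}$. Given $\Gamma_1=x\le\tau$,
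$$\mathbb E\exp\Big(\sum_{i\ge2}x^2/\Gamma_i^2\Big)=\exp\int_x^\infty\big(e^{x^2/t^2}-1\big)\,dt\le e^{2\tau}.$$
So, except with a further probability $e^{-\tau}$, we have $\sum_i\Gamma_i^{-2}\le4\tau/\Gamma_1^2$.

Condition on points satisfying these two bounds. By Hoeffding's inequality, the score of a candidate differs from $p_s/t$ by at least $1/(4\Gamma_1)$ with probability at most $2e^{-k/(128\tau)}\le2e^{-\tau}$. The expected number of candidates is at most $2\tau N$. So such a deviation adds at most $4\tau Ne^{-\tau}$ to the failure probability.

Suppose none occurs. Every point with $\Gamma_i\le2\Gamma_1$ is a candidate, since $t=p_s\Gamma_i\le2\tau$. The winning candidate has $p_s/t>1/(2\Gamma_1)$, so it is one of these points. The output therefore equals $\sigma(a)$. A union bound over the rows completes the proof. ∎

## D Proofs of Main Theorems

### Proof of Theorem 3.1

We show that the algorithm cannot predict $z_1^{R+1}$ in the random game of Appendix B. It knows $z^0$ from the rewards, and we give it all deterministic transitions.

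**Step 1: Reduction to linear measurements.** A sample from (9) can be generated from a uniform index $i$, the entry $X_{ai}$ and independent coins. In an initial round, numbered 0, we reveal $m$ uniformly chosen entries of every row of every $X$. This supplies all the samples the algorithm may request.

At each hub, a query $Pv$ can be answered from one product $Xy$. A query $P^\top x$ can be answered from one product $X^\top x'$. The vectors $y$ and $x'$ are determined by the query, and we reveal these products.

We run this simulation for all real matrices $X$, clipping the sampling probabilities when necessary. On answers inconsistent with any game, the algorithm is extended arbitrarily within its budgets. The simulation is exact on the event of Proposition B.2.

After round $j$, the information about a hub is $\Pi_jX$, where $\Pi_j$ is an orthogonal projection on $\mathbb R^{D\times n}$ determined before that round. Its range is the sum of two spaces:

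- $\bigoplus_a e_a\otimes U_{a,j}$, where $U_{a,j}\subseteq\mathbb R^n$ is spanned by the sampled coordinates of row $a$ and the vectors $y$, so that $\dim U_{a,j}\le q+m$;
- a space of dimension at most $qn$, from the transposed queries.

Let $\mathcal F_j$ be generated by all the strings, all coins of the algorithm and the simulation, and the answers through round $j$. Thus $\mathcal F_{-1}$ contains no answers.

**Step 2: Hybrid laws.** For $0\le t\le R+1$, let $\mathbb P_t$ be the law in which planting occurs only in layers $1,\dots,t$. In later layers, $X=G$ at every hub. The true law is $\mathbb P_{R+1}$. For $0\le t\le R$, let $\rho_t$ be the total variation distance between $\mathbb P_t$ and $\mathbb P_{t+1}$ on $\mathcal F_t$.

Let $\mathcal G_t\in\mathcal F_{t-1}$ be the event that
$$\|\operatorname{Proj}_{U_{a,t}}z^t\|^2\le(q+m)L^2$$
for every active hub of layer $t+1$ and every row $a$. The event $\mathcal G_0$ always holds.

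For $t\ge1$, the string $z^t$ is independent of these subspaces under $\mathbb P_{t-1}$, because that law does not use $z^t$ in any reward or matrix. Apply Hoeffding's inequality to each vector of an orthonormal basis of $U_{a,t}$. With $Q$ denoting the number of active hubs per layer, we get

$$\mathbb P_{t-1}(\mathcal G_t^c)\le2QD(q+m)H^{-25}\le QH^{-8}.$$

Setting $\rho_{-1}=0$, it follows for all $0\le t\le R$ that

$$\mathbb P_t(\mathcal G_t^c)\le\rho_{t-1}+QH^{-8}.\tag{10}$$

**Step 3: The likelihood ratio.** Work under $\mathbb P_t$. The matrices of layer $t+1$ are independent standard Gaussians, and are independent of the strings, the coins and the other layers. Each round observes them separately, along subspaces fixed by the past. By induction on $j$, their unobserved parts $(I-\Pi_j)X$ are, given $\mathcal F_j$, independent with laws $\mathcal N(0,I-\Pi_j)$.

Put $\mu_a=\lambda e_a(\hat z^t)^\top$. The density of $\mathbb P_{t+1}$ with respect to $\mathbb P_t$ is the product, over the true active hubs of layer $t+1$, of
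$$\frac1D\sum_a\exp\big(\langle\mu_a,X\rangle-\lambda^2/2\big).$$
Conditioning on $\mathcal F_t$ shows that the likelihood ratio on $\mathcal F_t$ is $\prod_{\text{hubs}}Z$, with each $Z$ as in Lemma C.1.

On $\mathcal G_t$, inequality (5) bounds the squared norm of the projection of $\mu_a$ onto $\bigoplus_{a'}e_{a'}\otimes U_{a',t}$ by
$$\lambda^2(q+m)L^2/n\le1/2.$$
The rest of $\Pi_t$ is an orthogonal projection $\Pi'$ of rank at most $qn$. Since $\sum_a\|\Pi'\mu_a\|^2\le\lambda^2qn$, at most $2\lambda^2qn\le2\lambda^2H^4$ indices have $\|\Pi_t\mu_a\|>1$. Lemma C.1 and $t+1\le H$ now give, for each hub,

$$\mathbb E_t\big[\mathbf 1_{\mathcal G_t}(1-Z)_+\big]\le5\lambda H^2/\sqrt D\le5\lambda H^{-5}.\tag{11}$$

**Step 4: Conclusion.** For nonnegative numbers, $(1-\prod Z)_+\le\sum(1-Z)_+$. By (10) and (11),
$$\rho_t=\mathbb E_t\Big(1-\prod_{\text{hubs}}Z\Big)_+\le\rho_{t-1}+Q\big(H^{-8}+5\lambda H^{-5}\big).$$
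Since $(R+1)Q\le H^4$, we obtain $\rho_R\le H^{-4}+5\lambda/H\le1/10$ for large $H$.

Under $\mathbb P_R$, the output is independent of $z^{R+1}$. So under the true law, the sign of $\hat v(R+1,(1,+1),0)$ equals $z_1^{R+1}$ with probability at most $3/5$.

Suppose the algorithm were $\varepsilon$-accurate with probability at least $2/3$ on every game in the family. Since $A/2>\varepsilon$, Propositions B.1 and B.2 would make this sign correct with probability at least $\frac23(1-H^{-4})>3/5$. This is a contradiction. ∎

### Proof of Theorem 3.2

**Part (a).** Set
$$K=\Big\lceil\frac{4H}h\log\frac{2H}\varepsilon\Big\rceil,\qquad\Delta=\frac\varepsilon{2H},\qquad\zeta=\frac{\delta\Delta}{4NK},$$
$$J=\Big\lceil\log_4\frac{4H}\zeta\Big\rceil,\qquad b=\Big\lceil1536\,h\log\frac{4NKJ}\delta\Big\rceil.$$
The algorithm makes $KJ=O(H\iota^2/h)$ batch queries and uses $3hbJ=O(h^2\iota^2)$ tables.

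We have $\Phi(v^*)=v^*$. By (3), the Lipschitz constant of $\Phi$ in $\|\cdot\|_\infty$ is at most
$$\frac{1/h}{1-\gamma(1-1/h)}=\frac1{1+(h-1)/H}\le1-\frac h{4H}.$$

Define an ideal sequence by setting $\bar u_0=0$ and letting $\bar u_k$ be the rounding of $\Phi(\bar u_{k-1})$ with shift $\theta_k$. This sequence is independent of the tables. Each rounding adds error at most $\Delta/2$, so
$$\|\bar u_k-v^*\|_\infty\le He^{-kh/(4H)}+\varepsilon/2.$$
Consequently $\|\bar u_K-v^*\|_\infty\le\varepsilon$, and $\|\bar u_k-\Phi(\bar u_k)\|_\infty\le4H$ for all $k$.

For each $k$, consider running Lines 3–10 on the input $\bar u_{k-1}$. Different phases within a run use independent tables, so Lemma C.2 applies to each phase in turn. By a union bound, with probability at least $1-\delta/2$, all $K$ runs end within $\zeta$ of their targets $\Phi(\bar u_{k-1})$.

The shift $\theta_k$ is independent of $\Phi(\bar u_{k-1})$. A given entry of this target therefore lies within $\zeta$ of a rounding boundary with probability at most $2\zeta/\Delta$. With probability at least $1-\delta/2$, this happens for no entry and no $k$.

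On the intersection of these two events, induction gives $u_k=\bar u_k$ for all $k$.

**Part (b).** Let $\tau=\log(2N/\delta)$. Form the empirical matrix $\hat P$ from $m=\lceil24H^3\tau/\varepsilon^2\rceil$ independent tables. Let $\hat T$ be the corresponding operator and $\hat v$ its fixed point.

Put $\vartheta=\varepsilon/(4H^2)$ and $\psi(x)=x-\vartheta x^2$. On $[-H,H]$, the function $\psi$ is increasing and 2-Lipschitz, and its range has length $2H$.

Fix a pair $a$. Let $\mu$ and $s^2$ be the mean and variance of $v^*$ under $P_a$, so that $P_a\psi(v^*)=\psi(\mu)-\vartheta s^2$. By Bernstein's inequality, with probability at least $1-e^{-\tau}$,
$$(\hat P_a-P_a)\psi(v^*)\le\sqrt{\frac{8s^2\tau}m}+\frac{4H\tau}{3m}\le\vartheta s^2+\frac{3\tau}{\vartheta m}.$$

Let $Q_a=r_a+\gamma\mu\in[-H,H]$. Since $Q_a^2-\gamma\mu^2\le r_a(Q_a+\gamma\mu)\le2H$, we get
$$r_a+\gamma\hat P_a\psi(v^*)\le\psi(Q_a)+2\vartheta H+\frac{3\tau}{\vartheta m}\le\psi(Q_a)+\frac\varepsilon H.$$
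This holds for all $a$ with probability at least $1-\delta/2$.

An increasing function commutes with maxima and minima, so $\hat T\psi(v^*)\le\psi(v^*)+\varepsilon/H$. It follows that $\hat T(\psi(v^*)+\varepsilon)\le\psi(v^*)+\varepsilon$, and hence
$$\hat v\le\psi(v^*)+\varepsilon\le v^*+\varepsilon.$$
Negating the rewards and exchanging the players gives $\hat v\ge v^*-\varepsilon$ with the same probability.

**Part (c).** The proofs of (a) and (b) require independence between tables, but not within a table. Run either method with failure probability $\delta/2$, generating its $m$ tables by independent applications of Lemma C.3. A choice of $\tau=O(\iota)$ makes all $m$ applications succeed with probability at least $1-\delta/2$. Their $O(m\iota^2)$ queries are nonadaptive, so they fit in one round. ∎

### Proof of Corollary 3.1

For the upper bound, apply Theorem 3.2(a) and (c) with $h=\lceil H^{1/3}\rceil$.

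For the lower bound, take $m=0$ and $R=q$, and note that $H^3/\varepsilon^2\ge400H$. If $q+1\le c'(H/\log H)^{2/3}$ for a sufficiently small constant $c'$, then (4) holds and Theorem 3.1 applies. ∎
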